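\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\err}{\operatorname{err}_P}
\newcommand{\mis}{\operatorname{mis}_S}
\newcommand{\maj}{\mathrm{Maj}}

\title{Must Optimal Voters Make Training Mistakes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majority vote of three empirical risk minimizers, trained on disjoint thirds of the data, is an optimal learner in the realizable PAC setting. Its voters may fit the data poorly: with $n$ examples and VC dimension $d$, each can make on the order of $d\log(n/d)$ training mistakes. We show that this cannot be improved. Suppose that a learner's access to the class is the complete list of hypotheses with at most $k$ training mistakes. We prove that the optimal expected error $O(d/n)$ is attainable if and only if $k+d=\Omega(d\log(n/d))$, and we give a nearly tight tradeoff for every smaller $k$. The lower bound allows arbitrary outputs and a known, uniform data distribution. We then consider learners that know the entire class. For these, no ensemble of consistent hypotheses beats a single empirical risk minimizer in the worst case, whatever its size and aggregation rule. Moreover, a weighted vote that is optimal at every confidence level again needs $k+d=\Omega(d\log(n/d))$.
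\end{abstract}

\section{Introduction}
In realizable PAC learning, an unknown target $f^\star$ belongs to a class $\F\subseteq\{0,1\}^\X$ of VC dimension at most $d$. A learner receives a sample $S=(X_1,\dots,X_n)$ drawn i.i.d.\ from a distribution $P$, along with the labels $f^\star(X_i)$. It aims to output a function $f$ with small error $\err(f)=\Pr_{X\sim P}[f(X)\ne f^\star(X)]$. An \emph{empirical risk minimizer} (ERM) outputs a member of $\F$ that is consistent with the labels. Blumer et al.~\cite{BEHW} showed that, with probability at least $1-\delta$, all consistent $f\in\F$ satisfy
\begin{equation}\label{eq:erm}
\err(f)=O\left(\frac{d\log(n/d)+\log(1/\delta)}{n}\right).
\end{equation}
For some classes, no learner that outputs a member of $\F$ does better~\cite{DS,BHMZ}. For unrestricted learners the optimal error is
\begin{equation}\label{eq:opt}
\Theta\left(\frac{d+\log(1/\delta)}{n}\right).
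\end{equation}
The lower bound is classical~\cite{EHKV}. Hanneke~\cite{Han}, following Simon~\cite{Sim}, matched it with a majority vote of ERMs trained on sub-samples, and Larsen~\cite{Lar} proved that bagging matches it too.

Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy~\cite{AHLZ} reduced the number of voters to three. Their \emph{Majority-of-Three} trains one ERM on each third of $S$ and has expected error $O(d/n)$. They conjectured that it achieves \eqref{eq:opt} for every $\delta$, which Rawal and Zhivotovskiy~\cite{RZ} have since proved. The authors of~\cite{AHLZ} also found that giving the voters more data can hurt. Simon's vote, whose three ERMs see one, two and three thirds of $S$, loses a factor $\log\log(n/d)$ for a badly chosen ERM.

\subsection{How well can the voters fit the data?}
Each of the optimal votes above hides a constant fraction of the sample from its voters. A voter in Majority-of-Three can therefore make order $d\log(n/d)$ mistakes on $S$, although the class contains a function that makes none. Does an optimal learner need hypotheses that its own data so clearly refute? The lower bound in~\cite{AHLZ} leaves this open, since it concerns one splitting scheme and an adversarial ERM. One might hope to choose the voters more carefully, or to extract a good prediction from the set of all well-fitting hypotheses.

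To study all such rules at once, let
\[
\mis(f)=|\{i\in[n]:f(X_i)\ne f^\star(X_i)\}|,\qquad \F_S^k=\{f\in\F:\mis(f)\le k\}.
\]
Thus $\F_S^0$ is the version space. A \emph{$k$-local learner} is a possibly randomized map that takes the labelled sample and the set $\F_S^k$, given as a set of functions on all of $\X$, and returns any function in $\{0,1\}^\X$. It may depend on $\X,n,d$ and $k$, but it has no other information about $\F$. The model includes every algorithm that accesses $\F$ only through an ERM breaking ties by a fixed order, as long as the functions returned lie in $\F_S^k$.

Our bounds are in terms of the ratio
\[
R=\frac{d\ln(n/d)}{k+d}.
\]
Our main result says that a $k$-local learner loses a factor of almost $R$.

\begin{theorem}\label{thm:local}
There is a universal constant $c>0$ such that the following holds for all integers $n,d\ge1$ and $k\ge0$ with $R\ge1/c$. There is a finite set $\X$, with uniform distribution $P$, such that for every $k$-local learner $\widehat f$ there are a class $\F\subseteq\{0,1\}^\X$ of VC dimension at most $d$ and a target $f^\star\in\F$ for which
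\[
\err(\widehat f)\ge c\,\frac dn\cdot\frac{R}{\ln R}
\]
with probability at least $c$. If $k\le d/2$, the same holds without the factor $\ln R$.
\end{theorem}

In the other direction, it is enough to let the voters of Majority-of-Three share most of their data.

\begin{theorem}\label{thm:upper}
For all integers $n\ge d\ge1$ and $k\ge0$ there is a $k$-local learner $\widehat f$ that outputs the majority of three members of $\F_S^k$ and satisfies
\[
\E[\err(\widehat f)]=O\left(\frac dn(1+R)\right)
\]
for every $\F$ of VC dimension at most $d$, every $f^\star\in\F$ and every $P$. If $k\ge Cd\ln(n/d)$ for a universal constant $C$, this learner achieves \eqref{eq:opt} for every $\delta\in(0,1/2]$.
\end{theorem}

Hence the optimal rate is attainable exactly when $k+d=\Omega(d\log(n/d))$, and Majority-of-Three is at this threshold. At the other end, for $k\le d/2$, no rule improves on a single ERM by more than a constant factor. For intermediate $k$ the two theorems differ by the factor $\ln R$, which we have not been able to remove.

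\subsection{Ensembles that know the class}
A learner designed for one particular class escapes Theorem~\ref{thm:local}. For instance, the one-inclusion graph algorithm~\cite{HLW} uses the restriction of all of $\F$ to the data. Our remaining results let the learner know $\F$, and constrain only the form of its output.

An \emph{ensemble learner} for $\F$ outputs $x\mapsto\varphi(f_1(x),\dots,f_m(x))$, where $f_1,\dots,f_m\in\F$ and $\varphi:\{0,1\}^m\to\{0,1\}$. The size $m$, the members and the rule $\varphi$ may all be random and may depend on $\F$ and on the whole labelled sample.

\begin{theorem}\label{thm:ensemble}
There is a universal constant $c>0$ such that, for all integers $d\ge1$ and $n\ge d/c$, some finite class $\F$ of VC dimension at most $d$ has the following property. For every ensemble learner whose members are consistent with the sample, there are $P$ and $f^\star\in\F$ for which its error is at least $c\,d\ln(n/d)/n$ with probability at least $c$.
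\end{theorem}

The case $m=1$ contains the known lower bound for proper consistent learners. The theorem also covers the Halving rule~\cite{Lit}, the vote over the version space under any prior, and any aggregate of repeated runs of a randomized ERM on the full sample.

For votes we can allow mistakes as well. A \emph{voting learner with tolerance $k$} picks $f_1,\dots,f_m\in\F$ and nonnegative weights $w_j$ summing to one, such that $\sum_jw_j\mis(f_j)\le k$. At each point it predicts a label that has weight at least $1/2$.

\begin{theorem}\label{thm:vote}
There is a universal constant $c>0$ such that, whenever $R\ge1/c$, some finite class $\F$ of VC dimension at most $2d$ has the following property. For every voting learner with tolerance $k$, there are $P$ and $f^\star\in\F$ for which its error is at least $c\,d\ln(n/d)/n$ with probability at least $R^{-(k+d)/c}$. If $k\le cd$, the probability is at least $c$.
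\end{theorem}

At $\delta=\frac12R^{-(k+d)/c}$, this error exceeds \eqref{eq:opt} by a factor $\Omega(R/\ln R)$. So a vote that achieves \eqref{eq:opt} for every $\delta$ needs $k+d=\Omega(d\log(n/d))$, even with the best choice of voters. By Theorem~\ref{thm:upper}, this is tight. We do not know whether it remains true when the class is known and only the expected error matters.

\begin{question}
Does every class of VC dimension $d$ have a voting learner with tolerance $O(d)$ and expected error $O(d/n)$?
\end{question}

The classes in Theorems~\ref{thm:ensemble} and~\ref{thm:vote} adapt those used against proper learners by Daniely and Shalev-Shwartz~\cite{DS} and Bousquet et al.~\cite{BHMZ}. Theorem~\ref{thm:local} needs a different construction. The idea of defeating a local algorithm with a graph of large girth comes from distributed computing~\cite{Lin}, and we obtain large girth by the deletion method of Erd\H{o}s~\cite{Erd}. In related work, Daskalakis and Golowich~\cite{DG} obtain upper bounds by exploring the one-inclusion graph locally with random walks. Larsen, Pabbaraju and Shetty~\cite{LPS} show that votes of ERMs lose a logarithmic factor when an adversary adds correctly labelled points. All samples in the present paper are i.i.d.

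\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, use $\log$ for the binary logarithm, and set $L=\ln(n/d)$ throughout. Note that $R\le L$. A subset of a finite set is identified with its indicator vector over $\mathbb F_2$, so $+$ denotes symmetric difference. A point is \emph{unseen} if it does not occur in $S$. We use the Paley--Zygmund inequality in the form $\Pr[W\ge\E W/2]\ge(\E W)^2/(4\E W^2)$ for $W\ge0$. Our lower bounds use finite domains. In Theorem~\ref{thm:upper} we ignore measurability, as is customary.

\section{Optimal learners must look at poorly fitting hypotheses}\label{sec:local}
In this section we prove Theorem~\ref{thm:local}. We begin with an overview.

The points of $\X$ are the edges of a random graph, on which we place about $d$ tokens. A hypothesis is obtained from $f^\star$ by moving tokens and flipping the label of each edge crossed. Every edge is sampled about $u$ times, and the degrees are a small multiple of $e^u$. A token therefore has an unseen edge next to it with constant probability. The learner cannot tell at which end of this edge the token sits, which costs error of order $du/n$ in total.

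The class $\G$ of all these hypotheses has large VC dimension. However, a ball of radius about $dL/u$ in $\G$ has VC dimension $O(d)$, because the graph is locally sparse. We take $\F$ to be such a ball around $f^\star$. The boundary of the ball might reveal its centre, so we must keep the boundary out of the learner's view. We show that reaching it costs order $dL/(u\log u)$ training mistakes. This exceeds $k$ when $u$ is a small multiple of $R/\ln R$.

\paragraph{Parameters.} Assume that $R$ exceeds a sufficiently large universal constant, and set
\begin{gather*}
N=\left\lceil\frac{10^4\,n\ln R}{R}\right\rceil,\qquad u=\frac nN,\qquad v=\lceil44Ne^{-u}\rceil,\\
r=\max\{1,\lfloor d/96\rfloor\},\qquad \rho=r+\lceil k\log u\rceil+15,\qquad \kappa=\lceil\rho/r\rceil.
\end{gather*}
Then $d/192\le r\le d$. In Appendix~\ref{app:local} we check that
\begin{equation}\label{eq:params}
u\ge\frac{R}{2\cdot10^4\ln R}\ge2,\qquad Ne^{-u}\ge1,\qquad
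\gamma:=\frac{288r\kappa\,e^{12u\kappa}}{v}\le2^{-15}.
\end{equation}

\paragraph{The construction.} Let $\X=[N]$ and let $P$ be uniform. Form a random multigraph $H$ on the vertex set $[v]$ by giving each edge $x\in[N]$ two endpoints, all independent and uniform. For $z\subseteq[N]$, let $\partial z$ be the set of vertices of odd degree in $z$, where a loop contributes two to the degree. The map $\partial$ is linear over $\mathbb F_2$.

The \emph{excess} of a set of edges is its size minus the number of vertices it touches. We call $H$ \emph{sparse} if every set of at most $288r\kappa$ edges has excess less than $24r$. Let $E$ consist of the edges that lie on no cycle of length at most $12\kappa$. Loops and pairs of parallel edges count as cycles.

Given $H$, choose independently a uniform $r$-element set $\tau\subseteq[v]$ of tokens and a uniform target $f^\star\subseteq E$. The sample $S\sim P^n$ is independent of these choices. Define
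\[
\Z=\{z\subseteq E:|\tau+\partial z|=r\},\qquad \G=\{f^\star+z:z\in\Z\}.
\]
With $\sigma=\tau+\partial f^\star$, linearity gives
\begin{equation}\label{eq:G}
\G=\{f\subseteq E:|\sigma+\partial f|=r\}.
\end{equation}
Finally, let
\[
\F=\{f^\star+z:z\in\Z,\ |z|\le\rho\}
\]
if $H$ is sparse, and let $\F=\{f^\star\}$ otherwise. In both cases $f^\star\in\F\subseteq\G$.

The theorem follows from four lemmas.

\begin{lemma}\label{lem:graph}
The graph $H$ is sparse with probability at least $1-2^{-15}$. Each $x\in[N]$ belongs to $E$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:vc}
The class $\F$ always has VC dimension at most $d$.
\end{lemma}

\begin{lemma}\label{lem:hidden}
With probability at least $1-2^{-15}$, every $f\in\G_S^k$ satisfies $|f+f^\star|\le\rho$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Let $g$ be the output of any randomized rule whose input is the labelled sample and $\G_S^k$. With probability at least $2^{-13}$, we have $\err(g)\ge ru/(720n)$.
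\end{lemma}

We first derive the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $g$ be the function that the learner would return, with the same internal randomness, if it were given $\G_S^k$ in place of $\F_S^k$. With probability at least $2^{-13}-2\cdot2^{-15}=2^{-14}$, the graph is sparse and the events of Lemmas~\ref{lem:hidden} and~\ref{lem:hard} both occur. In that case $\G_S^k\subseteq\F$, so $\G_S^k=\F_S^k$ and $\widehat f=g$. By \eqref{eq:params},
\[
\err(\widehat f)\ge\frac{ru}{720n}=\Omega\left(\frac dn\cdot\frac R{\ln R}\right).
\]
By averaging, some fixed outcome of $(H,\tau,f^\star)$ gives this bound with probability at least $2^{-14}$ over $S$ and the learner. Its class has VC dimension at most $d$ by Lemma~\ref{lem:vc}. The sharper bound for $k\le d/2$ uses a simpler class, and we prove it in Appendix~\ref{app:smallk}.
\end{proof}

Lemma~\ref{lem:graph} is a standard first moment calculation, given in Appendix~\ref{app:local}. We turn to the VC dimension. Each hypothesis differs from $f^\star$ on a union of $O(r)$ short paths. The general bound for such unions would give only $O(r\log r)$, so we count the unions through their boundaries instead.

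\begin{proof}[Proof of Lemma~\ref{lem:vc}]
We may assume that $H$ is sparse. Adding $f^\star$ preserves shattering, so it suffices to consider $\Z_\rho=\{z\in\Z:|z|\le\rho\}$.

Suppose first that $d<96$. Then $r=1$ and $\rho=\kappa$. A nonempty $z\in\Z_\rho$ is a forest with exactly two odd vertices, one of which is the token. It is therefore a path starting at the token. Since $E$ has no cycle of length at most $2\kappa$, at most one path of length at most $\kappa$ joins the token to any given vertex. Thus, if two edges lie on a common member of $\Z_\rho$, every member containing the later edge contains the earlier one. No pair is shattered.

Now let $d\ge96$, so that $96r\le d$. Fix $A\subseteq E$ with $|A|=96r$. We show that $A$ is not shattered. A \emph{link} is a path in $E$ of length at most $\kappa$ whose first and last edges belong to $A$. A single edge of $A$ is a link.

We first find a small subgraph containing all links. Start with $K=A$. While some link is not contained in $K$, add its edges to $K$. Each addition raises the excess by at least one. Indeed, both ends of the link are old vertices, so each new vertex is followed along the link by a new edge, whereas the first new edge starts at an old vertex. The initial excess is at least $-96r$. After $120r$ additions the excess would be at least $24r$, with $|K|\le96r+120r\kappa\le288r\kappa$. This contradicts sparsity. So the process ends with a set $K$ that contains every link and has at most $288r\kappa$ edges.

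Next we bound the kernel of $\partial$ on subsets of $K$, which is the cycle space of $K$. Let $K'$ be the union of the components of $K$ that contain a cycle. Each has more than $12\kappa$ edges, so there are at most $24r$ of them. The dimension of the cycle space is the excess of $K'$ plus its number of components, and so is at most $48r$. Hence at most $2^{48r}$ subsets of $K$ have any given boundary.

Finally, take $z\in\Z_\rho$. As $|\partial z|\le2r$, the set $z$ is an edge-disjoint union of at most $r$ paths and some cycles. There are at most $\rho/\kappa\le r$ cycles. Cutting the paths and cycles into pieces of length at most $\kappa$ partitions $z$ into at most $2r+\rho/\kappa\le3r$ paths. Discard the pieces that miss $A$. Trim each remaining piece to the part from its first edge in $A$ to its last edge in $A$. The union $z'$ of the resulting links satisfies $z'\subseteq K$ and $z'\cap A=z\cap A$. Moreover, $\partial z'$ consists of at most $6r$ of the at most $192r$ vertices touched by $A$. It follows that
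\[
|\{z\cap A:z\in\Z_\rho\}|\le2^{48r}\sum_{j=0}^{6r}\binom{192r}{j}\le2^{48r}(32e)^{6r}<2^{90r}<2^{|A|}.\qedhere
\]
\end{proof}

We now show that the boundary of the ball is out of view.

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Fix $\tau$ and a set $z\subseteq[N]$ of size $j$. List the $r$ tokens and the $2j$ endpoints of the edges in $z$. If $|\tau+\partial z|=r$, exactly $r$ vertices occur an odd number of times in this list, so the list contains $j$ disjoint pairs of equal entries. The number of ways to choose $j$ disjoint pairs of positions is
\[
\binom{2j+r}{r}\frac{(2j)!}{2^jj!}\le2^r8^jj!.
\]
For each choice, all pairs are equal with probability at most $v^{-j}$, since the tokens are distinct and the endpoints are independent and uniform.

The number $B$ of sample points in $z$ is independent of $H$ and has distribution $\mathrm{Bin}(n,j/N)$. By Markov's inequality,
\[
\Pr[B\le k]\le u^k\,\E[u^{-B}]=u^k\left(1-\Big(1-\frac1u\Big)\frac jN\right)^n\le u^ke^{-(u-1)j}.
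\]
There are at most $N^j/j!$ choices of $z$, and $\mis(f^\star+z)=B$. The failure probability is therefore at most
\[
2^ru^k\sum_{j>\rho}\left(\frac{8e\cdot Ne^{-u}}{v}\right)^j\le2^ru^k\sum_{j>\rho}2^{-j}=2^{r-\rho}u^k\le2^{-15}.\qedhere
\]
\end{proof}

It remains to show that $\G$ is hard to learn.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $Y$ count the unseen edges in $[N]$ that have exactly one endpoint in $\tau$. Call such an edge \emph{open} if it also lies in $E$. Put $q=(1-1/N)^n$ and $\pi=2(r/v)(1-r/v)$. From \eqref{eq:params} we get $q\ge e^{-u-u/N}\ge e^{-u}/2$, $\pi\ge r/v$ and $v\le45Ne^{-u}$. Hence
\[
\mu:=\E Y=Nq\pi\ge r/90.
\]
Two given edges are both unseen with probability at most $q^2$, and their endpoints are independent given $\tau$. So $\E Y^2\le\mu+\mu^2\le91\mu^2$.

Given $H$, an edge of $E$ has two distinct endpoints, and exactly one lies in $\tau$ with probability $2r(v-r)/(v(v-1))\ge\pi$. By Lemma~\ref{lem:graph}, the expected number of open edges is at least $\mu/2$.

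Now fix $H$, $S$, the randomness of the rule, and an unseen edge $x\in E$. On the pairs $(\tau,f^\star)$ for which $x$ is open, consider the involution
\[
(\tau,f^\star)\longmapsto(\tau+\partial\{x\},\ f^\star+\{x\}).
\]
It moves one token across $x$, so there are still $r$ tokens and $x$ remains open. It preserves the training labels and $\sigma$. By \eqref{eq:G} it preserves $\G_S^k$, and therefore $g$. However, it flips $f^\star(x)$. Since $(\tau,f^\star)$ is uniform, $g$ errs on $x$ with probability exactly $1/2$, given that $x$ is open.

Let $W$ count the open edges on which $g$ errs. We have shown that $\E W\ge\mu/4$, and clearly $W\le Y$. The Paley--Zygmund inequality gives $\Pr[W\ge\mu/8]\ge1/(64\cdot91)>2^{-13}$. On this event, $\err(g)\ge W/N\ge ru/(720n)$.
\end{proof}

\section{Lower bounds for ensembles}\label{sec:ensemble}
In this section we prove Theorems~\ref{thm:ensemble} and~\ref{thm:vote}. In the lower bounds for proper learning~\cite{DS,BHMZ}, every hypothesis flips a few labels of a base function, and the target flips points of probability zero. A proper learner must guess which unseen points these are. When many points are unseen, a vote avoids the guess by letting its voters flip different points. We therefore work at the coupon collector threshold, where a block of the domain often has exactly one unseen point of positive probability.

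\paragraph{The construction.} Assume that $L$ is sufficiently large, and now let $u=L/4$. The construction has two integer parameters, $s\in\{1,2\}$ and $0\le t\le u/2$. For a Poisson variable $\Pi$ with mean $u$, put
\[
\alpha=\Pr[\Pi\le t\text{ or }\Pi>4u],\qquad N=\lceil1/\alpha\rceil,\qquad \beta=(eu/t)^t,
\]
where $\beta=1$ if $t=0$. The domain consists of a point $x_0$ and $d$ disjoint blocks of $N+s$ points each. Fix a base function $b$ that labels half of each block, rounded down, with $1$. Let
\[
\F=\{b+A:\ A\text{ consists of exactly $s$ points from each block}\}.
\]
This class has VC dimension at most $sd$. Choose $f^\star=b+A^\star$ uniformly from $\F$. The distribution $P$ puts mass $u/n$ on each block point outside $A^\star$, no mass on $A^\star$, and the remaining mass on $x_0$. This is possible because $\alpha\ge e^{-u}$, so that $dNu/n\le2ue^{-3u}<1$. Note that $f^\star=b$ on the support of $P$.

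Call a block \emph{ambiguous} if exactly $s+1$ of its points are unseen, and each of its other points occurs in $S$ more than $t$ and at most $4u$ times. An ambiguous block is \emph{spoiled} if the learner's output differs from $b$ on one of its unseen points. Both properties are determined by $S$ and the learner's randomness.

\begin{lemma}\label{lem:amb}
For every $A^\star$, any $J$ given blocks are all ambiguous with probability at least $(60\beta)^{-J}$.
\end{lemma}

\begin{lemma}\label{lem:spoiled}
Condition on $S$ and the learner's randomness. If $J$ blocks are spoiled, the error is at least $Ju/(6n)$ with conditional probability at least $1/5$.
\end{lemma}

We use the lemmas before proving them. In both proofs the probability includes the choice of $A^\star$, and a fixed pair $(P,f^\star)$ is then obtained by averaging.

\begin{proof}[Proof of Theorem~\ref{thm:ensemble}]
Take $s=1$ and $t=0$. Each block is ambiguous with probability at least $1/60$. Given this, its two unseen points $x,x'$ form a uniformly random pair, by symmetry. So $b(x)\ne b(x')$ with conditional probability at least $1/2$. The number of ambiguous blocks with $b(x)\ne b(x')$ is at most $d$ and has mean at least $d/120$. It is therefore at least $d/240$ with probability at least $1/240$.

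In such a block, a consistent $f\in\F$ flips exactly one of $x$ and $x'$, and hence $f(x)=f(x')$. The aggregation rule receives the same input at these two points and gives them the same label. As $b(x)\ne b(x')$, the block is spoiled. Lemma~\ref{lem:spoiled} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
Take $s=2$. Say that a voter \emph{strays} in an ambiguous block if it flips a sampled point there. This costs the voter at least $t+1$ training mistakes. Since the tolerance is $k$, there are at most $4k/(t+1)$ ambiguous blocks in which the straying voters have weight at least $1/4$.

Every other ambiguous block is spoiled. Indeed, voters of total weight more than $3/4$ each flip two of its three unseen points. One of these points is then flipped by weight more than $1/2$.

If $k\le d/1000$, take $t=0$. By Lemma~\ref{lem:amb}, the expected number of ambiguous blocks is at least $d/60$. So with probability at least $1/120$ there are at least $d/120$ of them, and then at least $d/120-4k\ge d/240$ are spoiled.

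For general $k$, take $t=\lceil8(k+d)/d\rceil$. Then $8L/R\le t\le9L/R\le u/2$, and so $\beta\le R^t$. All $d$ blocks are ambiguous with probability at least $(60R^t)^{-d}\ge R^{-10(k+d)}$. In that event at least $d-4k/(t+1)\ge d/2$ blocks are spoiled. In both cases Lemma~\ref{lem:spoiled} gives the claim.
\end{proof}

Lemma~\ref{lem:amb} is a Poisson approximation, which we leave to Appendix~\ref{app:amb}.

\begin{proof}[Proof of Lemma~\ref{lem:spoiled}]
All choices of $A^\star$ that avoid $S$ give the labelled sample the same likelihood. In an ambiguous block, the single unseen point outside $A^\star$ is therefore uniform among the $s+1\le3$ unseen points. If the block is spoiled, the learner errs on this point with probability at least $1/3$. The number of these errors is at most $J$ and has mean at least $J/3$. It is thus at least $J/6$ with probability at least $1/5$. Each error has mass $u/n$.
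\end{proof}

\section{A nearly matching upper bound}
In this section we prove Theorem~\ref{thm:upper}. It is a short reduction to the known guarantees for Majority-of-Three, which we state first.

\begin{theorem}[\cite{AHLZ,RZ}]\label{thm:known}
Let $\F$ have VC dimension at most $d$, and fix $P$ and $f^\star\in\F$. Let $g_1,g_2,g_3$ be the outputs of one deterministic ERM on three independent samples from $P^m$ labelled by $f^\star$. Then $\err(\maj(g_1,g_2,g_3))$ has expectation $O(d/m)$. For every $\delta\in(0,1)$, it is $O((d+\log(1/\delta))/m)$ with probability at least $1-\delta$.
\end{theorem}

As in Hanneke's analysis~\cite{Han}, we give the voters a common block of data and condition on it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $n/d$ exceeds a large constant, since otherwise the claims are trivial. By \eqref{eq:erm}, there is a constant $C_1$ such that, with $\varepsilon=C_1dL/n$, the following holds for any sample of size at least $n/2$. With probability at least $1-e^{-dL}\ge1-d/n$, all consistent members of $\F$ have error at most $\varepsilon$. If $k<d$, then $R\ge L/2$, and three copies of any consistent function suffice. So let $k\ge d$ and set
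\[
m=\min\{\lfloor n/6\rfloor,\ \lfloor k/(12\varepsilon)\rfloor\}\ge1.
\]
Split $S=(S_0,S_1,S_2,S_3)$ with $|S_1|=|S_2|=|S_3|=m$, so that $|S_0|\ge n/2$. Fix a well-ordering of $\{0,1\}^\X$. For $i\in[3]$, let $h_i$ be the first member of $\F_S^k$ consistent with $(S_0,S_i)$. It exists because $f^\star\in\F_S^k$. The learner outputs $\widehat f=\maj(h_1,h_2,h_3)$, and it is $k$-local.

For the analysis, let $g_i$ be the first member of all of $\F$ consistent with $(S_0,S_i)$. Given $S_0$, the map $S_i\mapsto g_i$ is a fixed ERM, so Theorem~\ref{thm:known} applies to $g_1,g_2,g_3$. Also, $h_i=g_i$ whenever $\mis(g_i)\le k$.

Let $\Delta$ be the supremum of the errors of the members of $\F$ consistent with $S_0$. We always have $\err(\widehat f)\le3\Delta$. Given $(S_0,S_i)$ with $\Delta\le\varepsilon$, the variable $\mis(g_i)$ is binomial with mean at most $2m\varepsilon\le k/6$. By a Chernoff bound it exceeds $k$ with probability at most $(e/6)^k\le2^{-k}$. Therefore
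\[
\E[\err(\widehat f)]\le O\left(\frac dm\right)+9\varepsilon2^{-k}+\frac dn
=O\left(\frac dn+\frac{d\varepsilon}{k}\right)=O\left(\frac dn(1+R)\right).
\]

Finally, let $k\ge CdL$ for a large constant $C$. Then $m=\lfloor n/6\rfloor$, and $h_i=g_i$ for all $i$ except with probability $e^{-dL}+3\cdot2^{-k}\le4e^{-dL}$. If $\delta\ge8e^{-dL}$, then \eqref{eq:opt} follows from Theorem~\ref{thm:known} with $\delta/2$. Otherwise $dL\le\ln(8/\delta)$, and it follows from $\err(\widehat f)\le3\Delta$ and \eqref{eq:erm}.
\end{proof}

\appendix
\section{Omitted proofs from Section~\ref{sec:local}}
\subsection{The parameters and the random graph}\label{app:local}
\begin{proof}[Proof of \eqref{eq:params}]
Since $n\ge e^R$, the rounding in the definition of $N$ loses at most a factor two. Thus
\[
\frac{R}{2\cdot10^4\ln R}\le u\le\frac R{10^4\ln R},
\]
and $u\ge2$ for large $R$. Using $r\ge\max\{1,d/192\}$,
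\[
\kappa\le18+\frac{192k}{d}\log u\le\frac{192L}{R}\log u,
\qquad\text{so}\qquad u\kappa\le\frac{192L}{10^4\ln2}\le\frac L{30}.
\]
Next, $v\ge Ne^{-u}=n/(ue^u)\ge de^{L-2u}\ge1$. As $r\le d$ and $\kappa\le e^{u\kappa}$, we obtain $\gamma\le288e^{15u\kappa-L}\le288e^{-L/2}$. This is at most $2^{-15}$ for large $R$, because $L\ge R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Note that $288r\kappa\le v$ by \eqref{eq:params}. If $H$ is not sparse, then for some $j$ with $24r<j\le288r\kappa$ there are $j$ edges whose endpoints all lie in a set of $a=j-24r$ vertices. For fixed $j$, this has probability at most
\[
\binom Nj\binom va\Big(\frac av\Big)^{2j}\le\Big(\frac{e^2N}{v}\Big)^j\Big(\frac av\Big)^{24r}\le2^{-j}e^{288r\kappa u}\Big(\frac{288r\kappa}{v}\Big)^{24r}=2^{-j}\gamma^{24r}.
\]
Here we used $e^2N/v\le e^u/2$. The sum over $j$ is at most $\gamma\le2^{-15}$.

An edge $x$ is a loop with probability $1/v$. Given distinct endpoints for $x$ and $j\ge2$, the expected number of paths of $j-1$ other edges joining them is at most
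\[
N^{j-1}v^{j-2}(2/v^2)^{j-1}=(2N/v)^{j-1}/v\le e^{uj}/v.
\]
Summing over $j\le12\kappa$ gives $\Pr[x\notin E]\le12\kappa e^{12u\kappa}/v\le\gamma\le1/2$.
\end{proof}

\subsection{Theorem~\ref{thm:local} for \texorpdfstring{$k\le d/2$}{small k}}\label{app:smallk}
Under the uniform distribution on $[N]$, the number $U$ of unseen points has mean $\mu_N=N(1-1/N)^n$, which increases with $N$. Choose the largest $N$ with $\mu:=\mu_N\le d/8$. Since $n$ is large and $\mu_M\le Me^{-n/M}$ for all $M$, we have $N\ge2\sqrt n$. It follows that
\[
\frac{\mu_{N+1}}{\mu_N}=\Big(1+\frac1N\Big)\Big(1+\frac1{N^2-1}\Big)^n\le2,
\]
so $\mu\ge d/16$. Also $N<2n/L$, since otherwise $\mu\ge Ne^{-n/N}/2\ge de^{L/2}/L>d/8$.

Let $f^\star$ be uniform in $\{0,1\}^N$, and let $\F$ be the Hamming ball of radius $d$ around it. This class has VC dimension at most $d$. If $U\le\lceil d/2\rceil$, every function with at most $k$ training mistakes is within distance $U+k\le d$ of $f^\star$. The set $\F_S^k$ is then determined by the labelled sample. The labels of the unseen points remain uniform given the learner's input, so the learner errs on at least half of them with probability at least $1/2$.

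Put $U'=U\cdot\mathbf 1\{U\le\lceil d/2\rceil\}$. We have $\E[U(U-1)]\le\mu^2$ and $U-U'\le2U(U-1)/d$. Hence $\E U'\ge3\mu/4$ and $\E[(U')^2]\le\mu+\mu^2\le17\mu^2$. By the Paley--Zygmund inequality, $U'\ge3\mu/8$ with constant probability. So with constant probability the error is at least $3\mu/(16N)=\Omega(dL/n)$. Averaging over $f^\star$ and using $L\ge R$ finishes the proof.\qed

\section{Omitted proof from Section~\ref{sec:ensemble}}\label{app:amb}
\begin{proof}[Proof of Lemma~\ref{lem:amb}]
The Poisson Chernoff bounds give $\Pr[\Pi\le t]\le\beta e^{-u}$ and $\Pr[\Pi>4u]\le e^{-u}$. Therefore $e^{-u}\le\alpha\le2\beta e^{-u}$. Since $\beta\le(2e)^{u/2}$, we have $\alpha\le1/2$ for large $u$. Suppose for the moment that the counts of the block points outside $A^\star$ were independent Poisson variables with mean $u$. The blocks would then be ambiguous independently, each with probability
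\[
Ne^{-u}(1-\alpha)^{N-1}\ge\frac{e^{-u}}{\alpha}(1-\alpha)^{1/\alpha}\ge\frac1{8\beta}.
\]

We now compare this with the true counts. The $J$ blocks have total mass $p=JNu/n$. Consider a vector of counts that makes them all ambiguous, and let $M$ be its sum. Both $M$ and $np$ are at most
\[
4JNu\le8Jue^u\le Je^{2u}=J\sqrt{n/d}\le n/2.
\]
The ratio of the true probability of this vector to its Poisson probability is
\[
\prod_{i=0}^{M-1}\Big(1-\frac in\Big)\cdot(1-p)^{n-M}e^{np}\ge\exp\Big(-\frac{M^2}n-np^2\Big)\ge e^{-2J^2/d}\ge e^{-2J}.
\]
Summing over these vectors gives probability at least $(8e^2\beta)^{-J}\ge(60\beta)^{-J}$.
\end{proof}

\end{document}
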